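# External instruments of unknown timing in noninvertible panel vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** External instruments are used under one of two assumptions: either the policy shock is invertible, or the instrument is uncorrelated with its leads and lags. I show that both can be dropped. An instrument correlated with the shock at arbitrary and unknown dates point identifies the μ-LATE and the response to every given path of the policy. I construct an estimator from a single Wold factorization, together with confidence sets that are valid for any timing and any strength of the instrument. The sets need only a positive lower bound on the degree of invertibility, without which no informative set exists. Their width is governed by a geometric mean of the first stage across frequencies. Lower bounds show that this precision is optimal up to logarithmic factors, and that the parametric rate cannot be attained uniformly.

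## 1 Introduction

A researcher with an external instrument must choose between two assumptions. Vector autoregressions identified with the instrument require the policy shock to be invertible, that is, a function of current and past observables (Mertens and Ravn, 2013; Montiel Olea et al., 2021). Instrumented local projections require the instrument to be uncorrelated with past and future shocks. Stock and Watson (2018) show that using lagged observables as controls to repair a correlation with past shocks brings invertibility back.

Pala (2025) takes this choice to panel vector autoregressions (PVARs). He gives the impact response a causal interpretation, the μ-LATE, and lets the instrument be correlated with policy shocks at any date. Such an instrument can invalidate local projections, while the PVAR remains valid if the shock is invertible. This paper asks what the same instrument reveals when the shock is not invertible. The case is a natural one. Policies that are announced early or recorded late are both hard to date and hard to recover from a few series, and pooling units with different dynamics can destroy invertibility.

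First, I characterize the sharp identified set. The response to a single shock is not identified beyond impact. The μ-LATE, and the response of the outcomes to any given path of the policy, are point identified as soon as the instrument is correlated with the shock at some date.

Second, I construct an estimator and confidence sets that use no information on timing. Let $\Gamma$ be the cross-spectrum between the standardized PVAR innovations and the instrument, estimated with error at most $\delta$. Suppose that current and past observables explain at least a share $1/(1+\varepsilon^2)$ of the variance of the shock. The set for the μ-LATE has width of order $F^{-1/2}$, where

$$
F=\frac1{\varepsilon^2}\left\{\exp\left[\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\varepsilon^2}{\delta^2}|\Gamma(e^{i\omega})|^2\Big)d\omega\right]-1\right\}.\tag{1}
$$

As $\varepsilon\to0$, which is invertibility, $F$ becomes a conventional concentration parameter, the arithmetic mean of $|\Gamma|^2/\delta^2$. For fixed $\varepsilon>0$, the geometric mean takes over in large samples.

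Third, I show that $F$ measures the information in the data. No procedure improves on $F^{-1/2}$ by more than a constant when the number $K$ of relevant leads and lags is fixed, or by more than a factor of order $\log K$ when it grows. With a strong instrument and a cross-spectrum of smoothness $s$, the minimax rate in the sample size $n$ is $n^{-s/(2s+1)}$ up to a logarithm. Either traditional assumption alone gives $n^{-1/2}$.

The closest econometric results keep one of the two assumptions. Miranda-Agrippino and Ricco (2023) require only the shock of interest to be invertible. Plagborg-Møller and Wolf (2021, 2022) and Forni et al. (2023) allow noninvertibility, but the instrument, net of lagged observables, must load on the current shock alone. They allow feedback from lagged observables, which I do not, so the models are not nested. Picchetti (2026) treats autoregressive instruments in short panels, and Francis et al. (2026) treat correlation with other contemporaneous shocks in an invertible VAR.

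Several ingredients come from other fields. Recovering a transfer function as a ratio of cross-spectra with an outside signal is classical in system identification (Akaike, 1967), and Theorem 1 combines this idea with Beurling's theorem. The annihilating filters in my proofs are the cross relations of Xu et al. (1995). Reading the impact vector from the innovation of a rank-one process is the principle of Abed-Meraim et al. (1997). The second lower bound uses moment-matching priors, as in Lepski et al. (1999). To my knowledge, the regularized estimator, the parameter (1) and the matching bounds of Theorems 2 and 3 are new.

Sections 2 and 3 give the framework and the assumptions. Section 4 treats identification, Section 5 estimation and inference, and Section 6 the lower bounds. Closing remarks are in Section 7, and all proofs are in the supplementary material.

*Notation.* I identify a real sequence $(f_h)$ with $f(z)=\sum_hf_hz^h$, so that products are convolutions. The symbol $\int$ is the average over the unit circle, and $\operatorname{GM}(w)=\exp\int\log w$. I write $|\cdot|$ for the Euclidean or operator norm, $\|f\|^2=\int|f|^2$, and $\|f\|_H^2=\sum_{h=0}^H|f_h|^2$. The space $\mathcal H^2$ contains the square-summable sequences that vanish for $h<0$, and $\mathcal H^\infty$ those among them that are bounded on the circle. A prime is a transpose, a star a conjugate transpose, and $e_k$ the $k$-th coordinate vector. Spectral densities are scaled so that standardized white noise has density $I$.

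## 2 Causal framework

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, let $x_{it}=(W_{it},Y_{1,it},\dots,Y_{J,it})'$ collect a policy variable and $J\ge1$ outcomes, and let $Z_{it}$ be a scalar instrument. Variables are deviations from the population mean of their unit. As in Pala (2025), expectations also average over units. This amounts to drawing a unit at random and following it over time, so I drop the index $i$. The case $N=1$ is the usual time series model.

Let $\eta_t$ be the unobserved policy shock, with unit variance, and let $\Theta_h=\mathbb E[x_{t+h}\eta_t]$. Write

$$
x_t=\sum_{h\ge0}\Theta_h\eta_{t-h}+\nu_t,
$$

and let $\Theta_W=e_1'\Theta$ be the response of the policy. A sequence of shocks $\varphi=(\varphi_0,\varphi_1,\dots)$ produces the response $\Theta\varphi$.

**Definition 1 (Dynamic multipliers).** If $\Theta_{W,0}\ne0$, the dynamic multipliers $\tau_0,\tau_1,\dots$ are the coefficients of the power series $\tau(z)=\Theta(z)/\Theta_W(z)$.

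The shocks that move the average policy along a path $w$ move $x$ along $\tau w$, which is the counterfactual of Sims and Zha (2006). Cumulated responses and cumulative multipliers for a given policy path are therefore functions of $\tau$.

The impact multiplier is the μ-LATE. To see this, let $W_{it}=W_{it}(0)+\pi_{it}\eta_{it}$ and $Y_{j,it}=Y_{j,it}(0)+\theta_{j,it}W_{it}$, with $\pi_{it}\ge0$ and with $\eta_{it}$ independent of the intercepts and the coefficients. Then

$$
\beta_j:=e_{j+1}'\tau_0=\frac{\mathbb E[\theta_{j,it}\pi_{it}]}{\mathbb E[\pi_{it}]},
$$

the estimand that a correctly timed instrument would deliver.

## 3 Assumptions

**Assumption 1 (Regularity).** The process $(x_t,Z_t,\eta_t)$ is covariance stationary. The spectral density $S$ of $(x_t,Z_t)$, with diagonal blocks $S_x$ and $S_Z$, satisfies $S\preceq\Lambda I$ and $S_x\succeq I/\Lambda$.

The pooled process then has a Wold representation $x_t=\sum_{h\ge0}C_hu_{t-h}$. Here $u_t$ is white noise with identity covariance, $C_0$ is symmetric positive definite, and $C,C^{-1}\in\mathcal H^\infty$ are bounded by $\sqrt\Lambda$. In a PVAR with one lag, $C_h=\Phi^h\Sigma^{1/2}$.

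**Assumption 2 (Policy shock).** The shock $\eta_t$ is serially uncorrelated, it is uncorrelated with $x_s$ for $s<t$, and $\Theta_{W,0}\ne0$.

This assumption dates the shock: it occurs when the policy first moves, and no variable responds earlier. It does not require invertibility.

**Assumption 3 (Exogeneity).** $\mathbb E[\nu_{t+h}Z_t]=0$ for every integer $h$.

**Assumption 4 (Relevance).** The sequence $\kappa_h=\mathbb E[\eta_{t+h}Z_t]$, $h\in\mathbb Z$, is not identically zero.

Assumption 3 is the pooled form of Assumption 5(ii) of Pala (2025). The timing profile $\kappa$ may be infinite in both directions, may change sign, and may have $\kappa_0=0$.

Define $\gamma_h=\mathbb E[x_{t+h}Z_t]$, $\Gamma=C^{-1}\gamma$ and $\Psi=C^{-1}\Theta$. Thus $\Gamma_h=\mathbb E[u_{t+h}Z_t]$ is a reduced-form object and $\Psi_h=\mathbb E[u_{t+h}\eta_t]$ is structural. Assumption 3 is equivalent to

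$$
\Gamma(z)=\Psi(z)\kappa(z).\tag{2}
$$

Units may have different dynamics. Suppose that unit $i$ satisfies Assumptions 2 and 3 with responses $\Theta^{(i)}$ and timing $s_i\kappa$, where $\mathbb E[s_i^2]=1$. Then $\gamma=\mathbb E[s_i\Theta^{(i)}]\kappa$, so (2) holds for the pooled shock $s_i\eta_{it}$. A shift-share instrument $s_ig_t$ for an aggregate shock has timing of this form. Timing that varies systematically with the responses is not covered.

The degree of invertibility is the $R^2$ of the projection of $\eta_t$ on current and past values of $x_t$ (Sims and Zha, 2006). Here $R=|\Psi_0|$, which is positive by Assumption 2.

**Assumption 5 (Degree of invertibility).** $R^2\ge1/(1+\varepsilon^2)$ for a known $\varepsilon>0$.

Invertibility is $R^2=1$, whereas here any positive bound is allowed. Only the confidence sets require the bound to be known.

## 4 Identification

On impact, the PVAR and the local projection with the same controls both use

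$$
\Gamma_0=\Psi_0\kappa_0+\sum_{h\ge1}\Psi_h\kappa_{-h}.
$$

The sum vanishes under either traditional assumption, but otherwise it can reverse the sign of the estimate. For example, let $C=I$, $\Psi(z)=\frac12(1,z-\frac14)'$ and $\kappa(z)\propto z^{-1}+2+z$, so that half of the shocks are misdated by one period. The μ-LATE is $-1/4$, and both estimators converge to $1/4$.

Call $\Psi$ *compatible* if some process with the observed second moments of $(x_t,Z_t)$ satisfies Assumptions 1 to 3 and has $\Theta=C\Psi$.

**Lemma 1 (Compatible responses).** Let Assumption 1 hold.

(a) $\Psi$ is compatible if and only if $\Psi\in\mathcal H^\infty$, $|\Psi|\le1$, $e_1'C_0\Psi_0\ne0$, and (2) holds for some $\kappa$ with $|\kappa|^2\le S_Z$.

(b) Let $\Xi\in\mathcal H^2$ satisfy $e_1'C_0\Xi_0\ne0$, and let $\Gamma$ be a scalar multiple of $\Xi$ at almost every frequency. Then there is a compatible $\Psi$ with $|\Psi|=1$ on the circle and $\Psi_0=\Xi_0/\operatorname{GM}|\Xi|$. Moreover $\operatorname{GM}|\Xi|\le\|\Xi\|$.

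**Theorem 1.** Under Assumptions 1 to 4, there is $\Psi^\circ\in\mathcal H^\infty$, with $|\Psi^\circ|=1$ on the circle, such that the sharp identified set for $\Theta$ from second moments is

$$
\big\{C\Psi^\circ\varphi:\ \varphi\in\mathcal H^\infty\text{ scalar},\ \varphi_0\ne0,\ |\varphi|\le1,\ |\Gamma|^2\le S_Z|\varphi|^2\big\}.
$$

In particular, all dynamic multipliers, including the μ-LATE, are point identified.

The filter $\varphi$ cancels from $\tau$. It does not cancel from the response to a single shock. The set contains every Blaschke factor $\varphi=(a+z)/(1+az)$ with $0<|a|<1$, in the spirit of Lippi and Reichlin (1994), and this factor shifts $\Theta_1/\Theta_{W,0}$ by $(1/a-a)\tau_0$. The data thus reveal what a policy path does, but not which path follows one shock.

## 5 Estimation and inference

Fix a horizon $H$. The inputs are estimates $\hat C_0,\dots,\hat C_H$, a trigonometric polynomial $\hat\Gamma$, and a radius $\delta>0$, possibly data dependent. Their accuracy is described by the event

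$$
\mathcal E=\Big\{\|\hat\Gamma-\Gamma\|\le\delta,\quad\sum_{h\le H}|\hat C_h-C_h|\le\delta\Big\},
$$

which involves the reduced form only. Put $\lambda=\varepsilon^2/\delta^2$. The estimator has three steps.

First, compute the Wold factorization

$$
I+\lambda\hat\Gamma\hat\Gamma^*=MM^*,\qquad M,M^{-1}\in\mathcal H^\infty.
$$

Second, let $\sigma$ be the largest singular value of $M_0$ and $v$ a corresponding unit right singular vector, and set

$$
\hat\Psi=Mv/\sigma,\qquad \hat F=(\sigma^2-1)/\varepsilon^2.
$$

Third, set $\hat\Theta=\hat C\hat\Psi$ and $\hat\tau=\hat\Theta/\hat\Theta_W$, up to horizon $H$.

The reasoning is that $\Gamma\Gamma^*=|\kappa|^2\Psi\Psi^*$ is the spectrum of a process driven by policy shocks alone. When such a process has a nonzero innovation, that innovation lies along $\Psi_0$, whatever $\kappa$ is. Adding the identity makes the factorization stable under estimation error.

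For inference, define

$$
\hat\rho=(1+\varepsilon)^H\sqrt{J(2+\varepsilon^2)/\hat F},\qquad
\hat r=\delta\|\hat\Psi\|_H+\Big(\delta+\sum_{h\le H}|\hat C_h|\Big)\hat\rho,
$$

with $\hat r=\infty$ if $\hat F=0$. If $\hat r<|\hat\Theta_{W,0}|$, let $\mathrm{CS}_H$ contain the first $H+1$ coefficients of $y/y_W$ for every path $y$ with $\|y-\hat\Theta\|_H\le\hat r$. Otherwise let $\mathrm{CS}_H$ be the whole space, as an Anderson-Rubin set can be when the instrument is weak.

**Theorem 2.** Let Assumptions 1, 2, 3 and 5 hold, and let $F$ be given by (1). On the event $\mathcal E$:

(a) $\|\hat\Theta-\Theta\varphi\|_H\le\hat r$ for some scalar sequence $\varphi$, and $(\tau_0,\dots,\tau_H)\in\mathrm{CS}_H$.

(b) If $\varepsilon\le\Lambda$, then $(1+F)/c\le1+\hat F\le c(1+F)$.

(c) If in addition $|\Theta_{W,0}|\ge1/\Lambda$ and $F\ge\bar F$, then $\mathrm{CS}_H$ contains $\hat\tau$ and

$$
\operatorname{diam}\mathrm{CS}_H\le c\,\frac{\log^{2H}(e+F)}{\sqrt F}.
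$$

The constants $c$ and $\bar F$ depend only on $(J,H,\Lambda)$.

Coverage is thus at least $\Pr(\mathcal E)$ in every sample, for any timing and any strength of the instrument. By part (b), $\hat F$ is the first-stage statistic to report. The point estimate depends only on $\lambda$ and needs no knowledge of $R$. Indeed, if $\varepsilon$ was chosen too small, the theorem applies to the same estimate after multiplying $\varepsilon$ and $\delta$ by a common factor.

**Lemma 2 (Concentration parameter).** Let $\Gamma$ be bounded.

(a) The product $\delta^2F$ depends on $(\varepsilon,\delta)$ only through $\lambda$ and is nonincreasing in $\lambda$. It tends to $\int|\Gamma|^2$ as $\lambda\to0$ and to $\operatorname{GM}(|\Gamma|^2)$ as $\lambda\to\infty$. If $\Gamma\ne0$, then $F\to\infty$ as $\delta\to0$ with $\varepsilon$ fixed.

(b) If $\|\tilde\Gamma-\Gamma\|\le\delta$, the value $\tilde F$ of (1) at $\tilde\Gamma$ satisfies $\tilde F\le2+2(1+2\varepsilon^2)F$.

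Since $\operatorname{GM}|\Psi|\ge R$, we have $\delta^2F\ge R^2\operatorname{GM}(|\kappa|^2)$. If the instrument is never early, or never late, then $\operatorname{GM}|\kappa|\ge|\kappa_0|$, so the contemporaneous first stage is retained.

Errors in both directions are different. Suppose that each shock is recorded with an independent symmetric binomial error of at most $d$ periods, so that $\kappa(z)\propto(z^{-1}+2+z)^d$. Then $\kappa_0^2/\operatorname{GM}(|\kappa|^2)=\binom{2d}{d}^2$, which equals 4, 36 and 400 for $d=1,2,3$. An instrument can look strong by the usual statistic and be weak once invertibility is not imposed.

It remains to choose $\delta$. The next lemma gives one sufficient condition.

**Lemma 3 (Reduced form).** Let Assumption 1 hold, let $x_t$ follow a VAR($p$), and let $K\ge1$. Suppose that:

(i) the sample autocovariances of $x_t$ up to lag $p$ and the sample covariances $\hat\gamma_h$, $|h|\le K$, have entrywise mean squared error at most $V/n$;

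(ii) $\sum_{|h|>K}|\gamma_h|^2\le VK/n$.

Let $\hat C$ be the Yule-Walker estimate and $\hat\Gamma=\hat C^{-1}\sum_{|h|\le K}\hat\gamma_hz^h$. Then $\Pr(\mathcal E)\ge1-\alpha$ for $\delta^2=cK/n$ and $n\ge n_0$, where $c$ and $n_0$ depend only on $(\alpha,V,\Lambda,J,p,H)$.

The effective sample size $n$ is $NT$ for independent units and can be as low as $T$ under common shocks. If $\gamma_h$ decays geometrically, $K$ of order $\log n$ suffices.

## 6 Lower bounds

Let $\mathcal P(\varepsilon,\Lambda)$ be the following class. The $N$ units are independent copies of a stationary Gaussian process with mean zero. The vector $x_t$ follows a VAR($p$), and $I/\Lambda\preceq S\preceq\Lambda I$. Assumptions 1 to 5 hold for some shock with $|\Theta_{W,0}|\ge1/\Lambda$. Put $n=NT$ and $\beta=\beta_1$. A lower bound for this class holds for every larger one.

I first show that Assumption 5 cannot be removed. The conclusion is of the kind studied by Dufour (1997), but it holds however strong the instrument is.

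**Proposition 1.** Suppose that a confidence set covers $\beta$ with probability at least $1-\alpha$ in every Gaussian panel satisfying Assumptions 1 to 4. Then, under every $P_0\in\mathcal P(\varepsilon,\Lambda/2)$, it contains each real number with probability at least $1-\alpha$.

The next result bounds the attainable precision near each data generating process.

**Theorem 3.** Let $0<\varepsilon\le\Lambda$ and $P_0\in\mathcal P(\varepsilon/2,\Lambda/2)$. Let $\gamma^0$ be its cross-covariances and $F^0(\delta)$ the value of (1) at $P_0$.

(a) There is $P_1\in\mathcal P(\varepsilon,\Lambda)$, with the same $S_x$ and $S_Z$ and with $\|\gamma^1-\gamma^0\|^2\le1/n$, such that the laws of the two samples are within $1/3$ in total variation and

$$
|\beta(P_1)-\beta(P_0)|\ge\frac{c}{\sqrt{1+F^0(n^{-1/2})}}.
$$

The constant $c>0$ depends only on $\Lambda$.

(b) Suppose that $\gamma^0_h=0$ for $|h|>K$, where $\bar K\le K\le n^{1/3}$. Let $\mathcal N$ contain the $P\in\mathcal P(\varepsilon,\Lambda)$ that differ from $P_0$ only in the covariances between $Y_1$ and $Z$ and satisfy $\sum_he^{|h|/K}|\gamma_h-\gamma_h^0|^2\le K/n$. Then every estimator $\tilde\beta$ satisfies

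$$
\sup_{P\in\mathcal N}P\left(|\tilde\beta-\beta(P)|\ge\frac{c}{\log K\,\sqrt{1+F^0(\sqrt{K/n})}}\right)\ge\frac13.
$$

The constants $c>0$ and $\bar K$ depend only on $(\varepsilon,\Lambda)$.

By part (a), a confidence set that is valid on the class contains both values with probability at least $2/3-2\alpha$ under $P_0$ itself. The geometric mean therefore limits inference even when the shock happens to be invertible.

Part (b) shows that the cost of estimating $K$ covariances cannot be avoided, although $\beta$ is a single number. The proof adds to $\tau$ many poles just inside the unit circle, at random angles. Each pole changes $\tau_0$, while its effect on the cross-spectrum averages to zero over the angle.

**Corollary 1 (Optimality).** Let $0<\varepsilon\le\Lambda$, $\max(K,p)\le T/2$ and $n$ large. Let $\hat\beta=e_2'\hat\tau_0$ be computed as in Lemma 3, with a sufficiently large constant in $\delta$.

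(a) Let $P_0$ be as in Theorem 3, with $\gamma^0_h=0$ for $|h|>K$ and $F^0(\sqrt{K/n})$ above a constant. Consider the $P\in\mathcal P(\varepsilon,\Lambda)$ with the same $S_x$ and with $\|\gamma-\gamma^0\|^2\le K/n$. Uniformly over them, $|\hat\beta-\beta|\le c\,F^0(\sqrt{K/n})^{-1/2}$ with probability at least $1-\alpha$. This matches Theorem 3(a) up to a constant for fixed $K$, and Theorem 3(b) up to a factor of order $\log K$.

(b) Let $s\ge1$, $\Lambda\ge4$ and $K\asymp n^{1/(2s+1)}$. Consider the $P\in\mathcal P(\varepsilon,\Lambda)$ with $\sum_h(1+|h|)^{2s}|\gamma_h|^2\le1$ and $\operatorname{GM}|e_1'\gamma|\ge1/\Lambda$. Uniformly over them, the error of $\hat\beta$ is $O(n^{-s/(2s+1)})$ with probability at least $1-\alpha$. Every estimator has, for some such $P$, an error of at least $c\,n^{-s/(2s+1)}/\log n$ with probability at least $1/4$.

## 7 Conclusions

An instrument that is uncorrelated with the other shocks identifies the μ-LATE and the dynamic multipliers without invertibility and without correct timing. Dropping both assumptions has three costs. The response to a single shock is lost beyond impact, the strength of the instrument becomes a geometric mean, and the rate is that of estimating the whole cross-spectrum. None of these costs can be avoided, and the estimator of Section 5 incurs no other, up to constants and logarithms.

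The results concern one policy shock and one instrument. The confidence sets are conservative, and I have not studied their numerical performance or closed the logarithmic gaps.

# Supplementary material

## S1 Proofs

I use four classical facts. The first three are in Garnett (2007, Chapter II), apart from the last sentence of (F2), which is the Fejér-Riesz theorem. The fourth is due to Wiener and Masani (1957, 1958). Facts (F1) and (F3) allow complex coefficients.

**(F1)** If $f\in\mathcal H^2$ is scalar and not identically zero, then $\log|f|$ is integrable on the circle. Inside the disc, $\log|f(z)|$ is at most the Poisson integral of $\log|f|$. Taking inner products with unit vectors extends this to vectors and matrices.

**(F2)** Let $w\ge0$ satisfy $w(\bar z)=w(z)$, with $w^2$ and $\log w$ integrable. There is an outer function $O\in\mathcal H^2$ with $|O|=w$ and $O(0)=\operatorname{GM}(w)$. If $f\in\mathcal H^2$ and $f/O$ is bounded on the circle, then $f/O\in\mathcal H^\infty$. If $w^2$ is a strictly positive trigonometric polynomial, $O$ is a polynomial with no zeros in the closed disc.

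**(F3)** (Beurling.) A nonzero closed subspace of scalar $\mathcal H^2$ that is invariant under multiplication by $z$ equals $B\mathcal H^2$, where $B\in\mathcal H^\infty$ and $|B|=1$ on the circle. The function $B$ is unique up to a constant factor.

**(F4)** A spectral density matrix $S$ that is bounded and bounded away from singularity equals $MM^*$, where $M,M^{-1}\in\mathcal H^\infty$ and $\det(M_0M_0')=\operatorname{GM}(\det S)$.

**Proof of Lemma 1.** (a) The spectral densities of $(u_t,\eta_t)$ and $(\eta_t,Z_t)$ are

$$
\begin{pmatrix}I&\Psi\\\Psi^*&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\kappa\\\bar\kappa&S_Z\end{pmatrix}.
$$

They are positive semidefinite, so $|\Psi|\le1$ and $|\kappa|^2\le S_Z$. The other conditions restate Assumptions 2 and 3.

Conversely, take $(\eta_t,Z_t)$ with the second density. Let $u_t$ be $\sum_h\Psi_h\eta_{t-h}$ plus an independent process with density $I-\Psi\Psi^*$, and let $x_t=\sum_hC_hu_{t-h}$. Then $u_t$ is standardized white noise, and its cross-spectrum with $Z_t$ is $\Psi\kappa=\Gamma$. The second moments match and the assumptions hold.

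(b) Let $O$ be outer with modulus $|\Xi|$, which exists by (F1) and (F2), and set $\Psi=\Xi/O$. Then $\Psi\in\mathcal H^\infty$ and $|\Psi|=1$. With $\kappa=\Psi^*\Gamma$, equation (2) holds. Also $|\kappa|^2=|\Gamma|^2\le S_Z$, because the density of $(u_t,Z_t)$ is positive semidefinite. Part (a) applies. The last claim is Jensen's inequality. ∎

**Proof of Theorem 1.** Let $\Psi$ be the true response and $O$ the outer function with modulus $|\Psi|$. By (F3), the entries of $\Psi/O$ and their multiples by powers of $z$ have closed span $B\mathcal H^2$. Since $\Psi_0\ne0$, I can normalize $B(0)>0$. The span is invariant under conjugation of coefficients, so $B$ has real coefficients by uniqueness. Set $\Psi^\circ=\Psi/(OB)$. Then $\Psi^\circ\in\mathcal H^\infty$, $|\Psi^\circ|=1$, $e_1'C_0\Psi^\circ_0\neq0$, and polynomial combinations of the entries of $\Psi^\circ$ are dense in $\mathcal H^2$.

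Let $\tilde\Psi$ be compatible. By Assumption 4 and (F1), $\Gamma\ne0$ on a set of positive measure, and on that set $\tilde\Psi$ and $\Psi^\circ$ are parallel. The $2\times2$ minors of $(\tilde\Psi,\Psi^\circ)$ belong to $\mathcal H^\infty$ and vanish there, so they vanish identically by (F1). Hence $\tilde\Psi=\Psi^\circ\varphi$, with $\varphi=\Psi^{\circ*}\tilde\Psi$ and $|\varphi|\le1$.

Multiplication by $\varphi$ is bounded and maps the dense set above into $\mathcal H^2$. Therefore $\varphi=\varphi\cdot1\in\mathcal H^2$, and so $\varphi\in\mathcal H^\infty$. Lemma 1(a) gives $\varphi_0\ne0$ and $|\Gamma|^2\le S_Z|\varphi|^2$.

Conversely, for any $\varphi$ in the stated set, $\Psi^\circ\varphi$ satisfies Lemma 1(a) with $\kappa=\Psi^{\circ*}\Gamma/\varphi$. Every member of the set has $\tau=C\Psi^\circ/(e_1'C\Psi^\circ)$. ∎

**Proof of Lemma 2.** (a) Let $G(\lambda)=\operatorname{GM}(1+\lambda|\Gamma|^2)$, so that $\delta^2F=(G(\lambda)-1)/\lambda$. The geometric mean is a concave functional, so $G$ is concave. Since $G(0)=1$, the ratio is nonincreasing, and its limit at zero is $G'(0)=\int|\Gamma|^2$. The ratio also equals $\operatorname{GM}(\lambda^{-1}+|\Gamma|^2)-\lambda^{-1}$. The remaining limits follow by monotone convergence.

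(b) Pointwise,

$$
1+\lambda|\tilde\Gamma|^2\le(1+2\lambda|\Gamma|^2)(1+2\lambda|\tilde\Gamma-\Gamma|^2).
$$

The geometric mean of the first factor is at most $1+2\varepsilon^2F$ by concavity. That of the second is at most $1+2\varepsilon^2$ by Jensen's inequality. Thus $1+\varepsilon^2\tilde F\le(1+2\varepsilon^2F)(1+2\varepsilon^2)$. ∎

**Proof of Theorem 2.** The letter $c$ denotes constants that depend only on $(J,H,\Lambda)$.

*Step 1 (an inequality for the Wold factor).* I claim that every vector $f\in\mathcal H^2$ satisfies

$$
\hat F\,\|f'\hat\Psi\|^2\le\frac{\|f-f_0\|^2}{\varepsilon^2}+\frac{\|f'\hat\Gamma\|^2}{\delta^2}.\tag{S1}
$$

Since $|M^{-1}|\le1$ on the circle, the same holds at zero, and $M_0M_0'\succeq I$. Let $g=f'M\in\mathcal H^2$, so that

$$
\|g\|^2=\|f\|^2+\lambda\|f'\hat\Gamma\|^2.\tag{S2}
$$

The vector $\hat\Psi_0$ is a unit eigenvector of $M_0M_0'$ with eigenvalue $\sigma^2$. Hence

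$$
|g_0|^2-|f_0|^2=f_0'(M_0M_0'-I)f_0\ge(\sigma^2-1)(f_0'\hat\Psi_0)^2.
$$

For $h\ge1$, $|g_h|^2\ge(g_hv)^2=\sigma^2(f'\hat\Psi)_h^2$. Adding over $h$ gives $\|g\|^2-|f_0|^2\ge(\sigma^2-1)\|f'\hat\Psi\|^2$. Inserting (S2) and dividing by $\varepsilon^2$ proves (S1).

*Step 2 (filters that remove the shock).* Let $b=\Psi_0/R$ and $\psi=b'\Psi/R$, so that $\psi_0=1$. For a unit vector $w\perp b$, define

$$
f^w=w\,\psi-b\,(w'\Psi)/R.
$$

Then $f^w_0=w$ and $f^{w\prime}\Psi=0$. By (2), $f^{w\prime}\Gamma=0$, whatever $\kappa$ is. On the circle, $|f^w|^2\le|\Psi|^2/R^2\le1+\varepsilon^2$. Therefore, on $\mathcal E$,

$$
\|f^w-w\|^2=\|f^w\|^2-1\le\varepsilon^2,\qquad\|f^{w\prime}\hat\Gamma\|^2\le(1+\varepsilon^2)\delta^2.\tag{S3}
$$

By (S1), $\hat F\|f^{w\prime}\hat\Psi\|^2\le2+\varepsilon^2$.

*Step 3 (coverage).* There is nothing to prove if $\hat F=0$. Otherwise let $E=\psi\hat\Psi-\Psi(b'\hat\Psi)/R$. Then $b'E=0$ and $w'E=f^{w\prime}\hat\Psi$. Summing over an orthonormal basis of $b^\perp$ gives $\|E\|^2\le J(2+\varepsilon^2)/\hat F$.

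Define the power series $\varphi=b'\hat\Psi/(R\psi)$, so that $\hat\Psi-\Psi\varphi=E/\psi$. Since $\|\psi\|^2\le1+\varepsilon^2$, we have $|\psi_h|\le\varepsilon$ for $h\ge1$. The coefficients $d_h$ of $1/\psi$ thus satisfy $d_0=1$ and $|d_h|\le\varepsilon\sum_{k<h}|d_k|$. It follows that $\sum_{h\le H}|d_h|\le(1+\varepsilon)^H$, and Young's inequality gives $\|\hat\Psi-\Psi\varphi\|_H\le\hat\rho$. Applying the same inequality to

$$
\hat\Theta-\Theta\varphi=(\hat C-C)\hat\Psi+C(\hat\Psi-\Psi\varphi)
$$

gives $\|\hat\Theta-\Theta\varphi\|_H\le\hat r$. If $\hat r<|\hat\Theta_{W,0}|$, the path $y=\Theta\varphi$ has $y_{W,0}\ne0$, and $y/y_W=\tau$. This proves (a).

*Step 4 (the first-stage statistic).* Let $\hat G=\operatorname{GM}(1+\lambda|\hat\Gamma|^2)=1+\varepsilon^2\tilde F$. By (F4), $\det(M_0M_0')=\hat G$. By (S2) and (S3), every unit vector $w\perp b$ satisfies

$$
|w'M_0|^2\le\|f^{w\prime}M\|^2\le(1+\varepsilon^2)^2.
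$$

By the Courant-Fischer theorem, the $J$ smallest eigenvalues of $M_0M_0'$ lie in $[1,(1+\varepsilon^2)^2]$. Hence

$$
\sigma^2\le\hat G\le(1+\varepsilon^2)^{2J}\sigma^2.\tag{S4}
$$

Subtracting one and dividing by $\varepsilon^2$ gives $\hat F\le\tilde F\le c(1+\hat F)$, uniformly over $0<\varepsilon\le\Lambda$. Lemma 2(b), applied in both directions, shows that $1+\tilde F$ and $1+F$ are within a constant factor. This proves (b).

*Step 5 (size of the estimated coefficients).* On the circle, $\log|M|=\frac12\log(1+\lambda|\hat\Gamma|^2)\ge0$. At radius $1/(2+\log\hat G)$ the Poisson kernel is at most $1+2/(1+\log\hat G)$. By (F1), $|M(z)|\le e\,\hat G^{1/2}$ at that radius. Let $\ell=\log(e+F)$. Cauchy's estimate, (S4) and Step 4 give

$$
|\hat\Psi_h|\le e(1+\varepsilon^2)^J(2+\log\hat G)^h\le c\,\ell^h,\qquad h\le H.
$$

*Step 6 (diameter).* By Lemma 2(a), $\delta^2\le\|\Gamma\|^2/F\le\Lambda/F$. For $\bar F$ large, Steps 4 and 5 then give $\hat\rho\le c/\sqrt F\le1/2$ and $\hat r\le c\,\ell^H/\sqrt F\le1/(8\Lambda)$.

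Since $|\hat\Psi_0|=1$ and $|\Psi_0|\le1$, Step 3 gives $|\varphi_0|\ge1/2$, so $|\Theta_{W,0}\varphi_0|\ge1/(2\Lambda)$. Every $y$ in the ball $\|y-\hat\Theta\|_H\le\hat r$ therefore has $|y_{W,0}|\ge1/(4\Lambda)$ and $|y_h|\le c\,\ell^h$. In particular $\hat r<|\hat\Theta_{W,0}|$.

The $h$-th coefficient of $y/y_W$ is a finite signed sum of terms

$$
y_{h_0}y_{W,h_1}\cdots y_{W,h_k}/y_{W,0}^{k+1},\qquad h_0+\dots+h_k=h.
$$

Its gradient is thus at most $c\,\ell^h$ on the ball, which is convex. The diameter of $\mathrm{CS}_H$ is at most $c\,\ell^H\hat r$, which proves (c). ∎

**Proof of Lemma 3.** Write $\hat\gamma=\sum_{|h|\le K}\hat\gamma_hz^h$. By Markov's inequality, with probability at least $1-\alpha$ the autocovariance errors are at most $c/\sqrt n$ and $\|\hat\gamma-\gamma\|^2\le cK/n$.

The coefficients of the polynomial $C^{-1}$, and $C_0,\dots,C_H$, are smooth functions of the autocovariances up to lag $p$ wherever their block Toeplitz matrix is positive definite. They are therefore Lipschitz near the compact set on which that matrix has eigenvalues in $[1/\Lambda,\Lambda]$. For $n\ge n_0$ their errors are at most $c/\sqrt n$. The result follows from $\hat\Gamma-\Gamma=\hat C^{-1}(\hat\gamma-\gamma)+(\hat C^{-1}-C^{-1})\gamma$. ∎

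The lower bounds use two elementary observations. Changing $\gamma$ by a function $d$ moves the eigenvalues of $S$ by at most $\sup|d|$. It also changes the covariance matrix of the stacked sample by a matrix $\Delta$, linear in $d$, whose Frobenius norm satisfies

$$
|\Delta|_{\rm F}^2=2N\sum_{|h|<T}(T-|h|)|d_h|^2\le2n\|d\|^2.\tag{S5}
$$

**Lemma S1 (Gaussian expansion).** Let $\Omega\succeq I/\Lambda$, and let $\Delta$ be symmetric with $|\Delta|_{\rm F}\le1/(4\Lambda)$. For $\xi\in[-1,1]$, the density of $N(0,\Omega+\xi\Delta)$ equals $\sum_{j\ge0}\xi^jf_j$, where $\|f_j\|_{L^1}\le2^{1-j}$ and $f_1$ is linear in $\Delta$. The total variation distance between $N(0,\Omega)$ and $N(0,\Omega+\Delta)$ is at most $4\Lambda|\Delta|_{\rm F}$.

*Proof.* The eigenvalues $d_k$ of $\Omega^{-1/2}\Delta\Omega^{-1/2}$ satisfy $\sum_kd_k^2\le1/16$. After a linear change of variables, the density is $\prod_k(2\pi s_k)^{-1/2}\exp(-y_k^2/(2s_k))$, with $s_k=1+\xi d_k$. This is holomorphic in $\xi$ on a neighborhood of $|\xi|\le2$. On that disc, $\operatorname{Re}s_k\ge1/2$ and $|\operatorname{Im}s_k|\le2|d_k|$, so the $L^1$ norm is

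$$
\prod_k\Big(\frac{|s_k|}{\operatorname{Re}s_k}\Big)^{1/2}\le\prod_k(1+16d_k^2)^{1/4}\le e^{1/4}<2.
$$

Cauchy's formula on $|\xi|=2$ gives the bound on $f_j$. The term $f_1$ is the derivative of the density at $\Omega$ in the direction $\Delta$, so it is linear.

For the last claim, apply the expansion to $\Delta/\xi$ with $\xi=4\Lambda|\Delta|_{\rm F}$. The distance is at most $\sum_{j\ge1}(\xi/2)^j\le\xi$. ∎

**Proof of Proposition 1.** Let $(\Psi^0,\kappa)$ be a structure for $P_0$ and fix a real number $\beta'$. For $a>0$, set

$$
\Xi=z\Psi^0+aC_0^{-1}(e_1+\beta'e_2),\qquad\Gamma=\Xi\kappa/z,
$$

and keep $S_x$ and $S_Z$. Since $\kappa$ is bounded, $\Gamma\to\Psi^0\kappa$ uniformly as $a\to0$. For small $a$ this defines a Gaussian panel. By Lemma 1(b), it satisfies Assumptions 1 to 4 with $\beta=\beta'$. The set therefore contains $\beta'$ with probability at least $1-\alpha$ in this panel. By (S5) and Lemma S1, the law of its sample converges in total variation to that under $P_0$. ∎

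**Proof of Theorem 3.** Let $(\Psi^0,\kappa)$ be a structure for $P_0$, with $\Theta^0=C\Psi^0$, $\Gamma^0=\Psi^0\kappa$ and $R^0=|\Psi_0^0|$. By Lemma 1(b), I may take $|\Psi^0|=1$ on the circle, since this only increases $R^0$ and $|\Theta^0_{W,0}|$. Then $|\kappa|=|\Gamma^0|\le\sqrt\Lambda$. Throughout, $a\in(0,1)$ is a small constant.

*Part (a).* Put $\lambda=n\varepsilon^2$ and $F=F^0(n^{-1/2})$. Let $O$ be outer with $|O|^2=1+\lambda|\kappa|^2$, and let $D=O(0)/O$. Then $D\in\mathcal H^\infty$, $D_0=1$, and

$$
\|D\|^2+\lambda\|D\kappa\|^2=O(0)^2=1+\varepsilon^2F.
$$

Hence $\|D-1\|^2\le\varepsilon^2F$ and $\|D\kappa\|^2\le F/n$. Also $O(0)^2\le1+\lambda\Lambda$ and $w\mapsto w/(1+\lambda w)$ is increasing, so $|D\kappa|^2\le\Lambda$.

Define $P_1$ by keeping $S_x$ and $S_Z$ and setting

$$
\gamma^1=C\,\Xi\,\kappa,\qquad\Xi=\Psi^0+\frac{a}{\sqrt{1+F}}\,C_0^{-1}e_2D.
$$

Then $\sup|\gamma^1-\gamma^0|\le a\Lambda^{3/2}$ and $\|\gamma^1-\gamma^0\|\le a\Lambda/\sqrt n$. For small $a$, the spectral bounds hold and $\|\gamma^1-\gamma^0\|^2\le1/n$. By (S5) and Lemma S1, the total variation distance is at most $1/3$.

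I now check the structural conditions. Since $(R^0)^2\ge1/(1+\varepsilon^2/4)$, we have $\|\Psi^0-\Psi^0_0\|\le\varepsilon R^0/2$. Since $\varepsilon\le\Lambda$, I can choose $a$, depending only on $\Lambda$, such that $a\sqrt\Lambda\le R^0/4$ and $\|\Xi\|\le2$. Then

$$
\|\Xi-\Xi_0\|\le\tfrac34\varepsilon R^0\le\varepsilon|\Xi_0|.
$$

Lemma 1(b) gives a shock with $R^2\ge|\Xi_0|^2/\|\Xi\|^2\ge1/(1+\varepsilon^2)$ and $|\Theta_{W,0}|\ge|\Theta^0_{W,0}|/2\ge1/\Lambda$. So $P_1\in\mathcal P(\varepsilon,\Lambda)$.

Finally, $C_0\Xi_0=\Theta_0^0+ae_2/\sqrt{1+F}$ and $|\Theta_{W,0}^0|\le\sqrt\Lambda$. Thus $\beta$ changes by at least $a/\sqrt{\Lambda(1+F)}$.

*Part (b).* Constants may now depend on $\varepsilon$. Put $\delta^2=K/n$, $F=F^0(\delta)$, $\varrho=e^{1/(2K)}$ and $\gamma_W^0=e_1'\gamma^0$.

*Step 1 (a scaling function).* The polynomial $\chi=z^K\gamma_W^0$ has degree at most $2K$. By (F2), applied on the circle of radius $\varrho$, there is a polynomial $O$ with no zeros in $|z|\le\varrho$ such that $|O|^2=1+|\chi|^2/\delta^2$ on $|z|=\varrho$. By the maximum principle,

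$$
|1/O|\le1\quad\text{and}\quad|\chi/O|\le\delta\qquad\text{for }|z|\le\varrho.\tag{S6}
$$

The function $\log(|w|^{4K}+|w^{2K}\chi(1/w)|^2/\delta^2)$ is subharmonic, because it is the logarithm of the squared norm of a vector of polynomials. Its mean on $|w|=1/\varrho$ is $\log O(0)^2-2$, and this is at most its mean on $|w|=1$. Since $|\chi|^2\le\Lambda|\Gamma^0|^2$ on the unit circle,

$$
O(0)^2\le e^2\operatorname{GM}(1+\Lambda|\Gamma^0|^2/\delta^2)\le e^2\max(1,\Lambda/\varepsilon^2)(1+\varepsilon^2F).\tag{S7}
$$

*Step 2 (poles at random angles).* For an angle $\omega$, let $\zeta=e^{-1/K+i\omega}$ and

$$
q_\omega(z)=\frac1K\Big(\frac{\zeta}{\zeta-z}+\frac{\bar\zeta}{\bar\zeta-z}\Big).
$$

Then $q_\omega(0)=2/K$ for every $\omega$. For $|z|>e^{-1/K}$,

$$
q_\omega(z)=-\frac2K\sum_{h\ge1}e^{-h/K}\cos(h\omega)z^{-h}.
$$

In that region $q_\omega$ has mean zero when $\omega$ is uniform on $[0,2\pi]$. Since $\sum_{h\ge1}e^{-h/K}\le K$, we have $|q_\omega|\le2$ on the unit circle. For the same reason, the mean square of $q_\omega$ is at most $4/K$ on every circle of radius at least $1/\varrho$.

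*Step 3 (two laws for the residues).* Let $k=\lceil\log_2(20K)\rceil$. By Bernstein's inequality, the derivative at zero of a polynomial of degree at most $k$ is bounded by $k$ times its maximum modulus on $[-1,1]$. By the Hahn-Banach and Riesz theorems, this derivative is represented by a signed measure on $[-1,1]$ with total variation at most $k$.

The measure has mass zero, first moment one, and vanishing moments of orders $2,\dots,k$. Normalize its positive and negative parts to probability measures $m_+$ and $m_-$. Their moments of orders $2,\dots,k$ agree, and the mean of $m_+$ exceeds that of $m_-$ by at least $2/k$.

*Step 4 (the priors).* Let $L=\lfloor aK\rfloor$. Draw uniform angles $\omega_1,\dots,\omega_L$ and draw $\xi_1,\dots,\xi_L$ from $m_\pm$, all independently. Keep $S_x$ and $S_Z$, and set

$$
Q=\sum_{l\le L}\xi_lq_{\omega_l},\qquad g=aQ/O,\qquad\gamma=\gamma^0+e_2\,g\,\gamma_W^0.
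$$

By (S6) and $K^3\le n$, we have $|g\gamma^0_W|\le2aL\delta\le2a$ on the unit circle. For small $a$, every draw therefore defines a Gaussian panel with $I/\Lambda\preceq S\preceq\Lambda I$. The same is true if any term of $Q$ is deleted.

The terms of $Q$ are independent with mean zero, so its mean square on $|z|=1/\varrho$ has expectation at most 4. Let $\mathcal A$ be the event that this mean square is at most 100. Then $\Pr(\mathcal A)\ge0.96$. On $\mathcal A$ the same bound holds on all larger circles, because $Q$ contains only negative powers of $z$.

I claim that the draw belongs to $\mathcal N$ on $\mathcal A$. The perturbation $d=g\gamma_W^0=az^{-K}(\chi/O)Q$ is analytic on the annulus $1/\varrho\le|z|\le\varrho$. By (S6), its mean square on each boundary circle is at most $100e\,a^2\delta^2$. Hence, for small $a$,

$$
\sum_he^{|h|/K}d_h^2=\sum_h\varrho^{2|h|}d_h^2\le200e\,a^2\delta^2\le K/n.
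$$

For the structural conditions, let $B$ be the Blaschke product with zeros $\zeta_l$ and $\bar\zeta_l$, $l\le L$. It has real coefficients, $|B|=1$ on the circle, and $B(0)=e^{-2L/K}\ge e^{-2a}$. It cancels the poles of $g$ in the disc, so

$$
\Xi=B\,(\Psi^0+C^{-1}e_2\,g\,\Theta_W^0)\in\mathcal H^\infty,\qquad\Gamma=\Xi\kappa/B.
$$

Since $|g(0)|\le2a$, and $\|g\|\le10a$ on $\mathcal A$, Lemma 1(b) gives a shock with

$$
R\ge\frac{e^{-2a}(R^0-2a\Lambda)}{1+10a\Lambda},\qquad|\Theta_{W,0}|\ge\frac{e^{-2a}|\Theta_{W,0}^0|}{1+10a\Lambda}.
$$

Because $P_0\in\mathcal P(\varepsilon/2,\Lambda/2)$, these exceed $(1+\varepsilon^2)^{-1/2}$ and $1/\Lambda$ for small $a$. This proves the claim.

*Step 5 (separation).* We have $C_0\Xi_0=B(0)\{\Theta_0^0+e_2g(0)\Theta^0_{W,0}\}$, so

$$
\beta=\beta(P_0)+g(0)=\beta(P_0)+\frac{2a}{K\,O(0)}\sum_{l\le L}\xi_l.
$$

The means of the sum under the two priors differ by at least $2L/k$. By Chebyshev's inequality, the sum is within $L/(2k)$ of its mean except with probability $4k^2/L$, which is at most $0.01$ for $K\ge\bar K$.

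Put $r=aL/(Kk\,O(0))$. Then there is a number $\bar\beta$ such that, with probability at least $0.95$, the draw belongs to $\mathcal N$ and satisfies $\beta\ge\bar\beta+r$ under $m_+$, or $\beta\le\bar\beta-r$ under $m_-$. By (S7), $r\ge c/(\log K\sqrt{1+F})$.

*Step 6 (the mixtures are close).* Let $\bar P_+$ and $\bar P_-$ be the laws of the sample under the two priors. Pass from one to the other by changing the law of one $\xi_l$ at a time.

Condition on all pairs $(\xi,\omega)$ other than the $l$-th. Given $(\xi_l,\omega_l)$, the sample is $N(0,\Omega+\xi_l\Delta_{\omega_l})$, with $\Omega\succeq I/\Lambda$ by Step 4. The matrix $\Delta_\omega$ is linear in the values of $q_\omega$ on the unit circle, so it has mean zero over $\omega$. By (S5), (S6) and Step 2,

$$
|\Delta_\omega|_{\rm F}^2\le2n\,a^2\delta^2\cdot4/K=8a^2.
$$

For small $a$, Lemma S1 applies. Average its expansion over the independent variables $\xi_l$ and $\omega_l$. The term of order one vanishes under both laws, because it is linear in $\Delta_\omega$. The terms of orders $0$ and $2,\dots,k$ coincide by Step 3. The remaining terms differ in $L^1$ by at most $\sum_{j>k}2\cdot2^{1-j}=2^{2-k}$. Adding the $L$ changes, the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $L2^{1-k}\le0.1$.

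*Step 7 (conclusion).* Let $\pi^*=\sup_{P\in\mathcal N}P(|\tilde\beta-\beta(P)|\ge r)$. By Steps 5 and 6,

$$
0.9\le\bar P_+(\tilde\beta\le\bar\beta)+\bar P_-(\tilde\beta>\bar\beta)\le2\pi^*+0.1.
$$

Hence $\pi^*\ge0.4$. ∎

**Proof of Corollary 1.** In the Gaussian class, Isserlis' formula bounds the variance of the unbiased sample covariance at lag $h$ by $2\Lambda^2/\{N(T-|h|)\}$. Condition (i) of Lemma 3 thus holds with $V=4\Lambda^2$.

(a) Condition (ii) holds because $\gamma^0$ vanishes beyond $K$. Take $\delta^2=cK/n$ with $c\ge\Lambda$, so that $\|\Gamma-\Gamma^0\|\le\delta$. By Lemma 2,

$$
F^0(\sqrt{K/n})\le cF^0(\delta)\le c\{2+2(1+2\varepsilon^2)F\},
$$

where $F$ is evaluated at $P$. Theorem 2(c) with $H=0$ gives the bound. The comparison with Theorem 3(a) uses $F^0(n^{-1/2})\le KF^0(\sqrt{K/n})$, which follows from Lemma 2(a).

(b) The tail of $\gamma$ is at most $K^{-2s}=O(K/n)$, so Lemma 3 applies. Lemma 2(a) gives $\delta^2F\ge\operatorname{GM}(|\Gamma|^2)\ge\Lambda^{-3}$. By Theorem 2(c), the error is $O(\delta)=O(n^{-s/(2s+1)})$.

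For the lower bound, take $C=I$, $S_Z=1$, $\Psi^0=e_1$ and $\kappa=1/2$. Apply Theorem 3(b) with the window $K'=\lfloor c'n^{1/(2s+1)}\rfloor$. There is a constant $c_s$ with $(1+|h|)^{2s}\le c_s(K')^{2s}e^{|h|/K'}$ for all $h$, and $e_1'\gamma=1/2$ throughout $\mathcal N$. The set $\mathcal N$ therefore lies in the stated class for small $c'$. Finally $F^0(\sqrt{K'/n})=n/(4K')$, which gives the rate. ∎
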